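# Convergence order 3/5 of the lowest-order mixed finite element method for optimal torsion design on convex polygons

Claude

*Autonomous unpublished manuscript*

**Abstract.** The relaxed optimal design of a two-material bar in torsion is a degenerate convex minimization problem. Carstensen, Günther, and Rabus discretized its Yosida-regularized dual with lowest-order Raviart–Thomas elements. They bounded the stress error by $O(\varepsilon^{1/2}+H^{1/2})$ for the regularization parameter $\varepsilon$ and the mesh size $H$. This paper concerns the load $f\equiv1$ of the design problem, a convex polygon, and a constant $\varepsilon$. We prove that the gradient of the minimizer, and hence the optimal volume fraction, has bounded variation, and that the regularization error is $O(\varepsilon^{3/4})$. With $\varepsilon=H^{4/5}$, the same scheme converges in $L^2$ on shape-regular meshes with order $H^{3/5}$ for the stress and the primal variable, and with order $H^{1/5}$ for the gradient and the volume fraction. Nothing is assumed about the smoothness of the solution or the size of the microstructure zone. A reliable a posteriori bound has the same order.

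## 1. Introduction

This paper shows that the lowest-order mixed finite element method for a classical problem of topology optimization converges faster than $H^{1/2}$ on convex polygons, and that it also approximates the optimal design.

The model problem distributes two materials over the cross section $\Omega\subset\mathbb R^2$ of a bar so that the torsion stiffness is maximal. Its relaxation [1, 16] minimizes

$$E(v):=\int_\Omega\varphi_0(|\nabla v|)\,dx-\int_\Omega v\,dx\qquad\text{for }v\in V:=H^1_0(\Omega).\tag{1.1}$$

The density $\varphi_0$ of section 2 is affine on an interval $[p_-,p_+]$. The materials mix where $|\nabla u|$ lies in this interval, and their volume fraction $\theta(\nabla u)$ is a Lipschitz function of the gradient of the minimizer $u$. Convexity controls the stress $\sigma$, but not $\nabla u$.

Carstensen, Günther, and Rabus [5] introduced the regularized mixed scheme $(D_{\varepsilon h})$ of section 3. Their Theorems 5.1 and 5.2 bound the regularization error in the stress by $O(\varepsilon^{1/2})$ and, for an $H^1$ stress, the discretization error by $O(H^{1/2})$. They expected no better order if the microstructure zone has positive area. Later work covers nonconforming [6], hybrid high-order [8, 21], and discontinuous Galerkin methods [9]. The orders above $1/2$ in [8, 9, 21] assume higher Sobolev regularity of $u$. Smoothness of $u$ is also assumed for the strong convergence of gradients in stabilized schemes [2]. The known regularity is weaker: the stress is in $H^1$, locally [7] or on smooth domains [10, 11], and the volume fraction is differentiable in the direction orthogonal to $\sigma$ [10, 11].

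**Throughout this paper $\Omega$ is a bounded convex polygon, the load is $f\equiv1$, and $\varepsilon$ is constant.** Theorem 4.5 supplies the missing derivative in the direction of $\sigma$, namely $\nabla u\in BV(\Omega;\mathbb R^2)$. The main result, Theorem 5.2, deduces for $H\le\varepsilon\le1$ that the solution $(u_{\varepsilon h},\sigma_{\varepsilon h})$ of the scheme of [5] satisfies

$$\|\sigma-\sigma_{\varepsilon h}\|+\|u-u_{\varepsilon h}\|+\varepsilon^{1/2}\|\nabla u-D\Phi^*_\varepsilon(\sigma_{\varepsilon h})\|\lesssim\varepsilon^{3/4}+H\varepsilon^{-1/2}.\tag{1.2}$$

The right-hand side is $2H^{3/5}$ for $\varepsilon=H^{4/5}$. To our knowledge, this is the first order above $1/2$ for a lowest-order method for (1.1) that needs no hypothesis on the solution. Theorem 5.3 improves the a posteriori estimate of [5] in the same setting. Convexity of $\Omega$ is already implicit in [5, Theorem 5.2] when $f\equiv1$; see Remark 5.4.

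The idea behind the $BV$ bound is as follows. In the microstructure zone, the level lines of $u$ are circular arcs of a fixed radius. A Kato inequality shows that unbounded variation would have to concentrate on an arc at least as long as a semicircle. The convexity of $\Omega$ excludes such arcs.

Several tools are borrowed. They are Kato's inequality [15], nodal lines of directional derivatives as in [4], and the $P$-function of Payne and Philippin [18]. Lemma 4.3 follows the planar continuity arguments of [20, 22]. Proposition 4.1 adapts the idea of quantitative calibrations [12] and makes a uniqueness result of Lledos [17] quantitative.

Section 2 collects preliminary estimates, and section 3 recalls the mixed scheme. Section 4 proves stability and regularity of the exact solution. Section 5 contains the a priori and a posteriori error analysis.

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and scalar product of $L^2$, and $y^+:=\max\{y,0\}$. Unless stated otherwise, the constants in $\lesssim$ depend only on $\Omega$, the material parameters, and the shape regularity of the mesh.

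## 2. Preliminaries

### 2.1. The optimal design problem

Let $0<\mu_1<\mu_2$ and $0<p_-<p_+$ with $s:=\mu_2p_-=\mu_1p_+$. (The thresholds $p_\mp$ are called $t_1,t_2$ in [5].) Set $\varphi_0(0)=0$ and

$$\varphi_0'(p)=\begin{cases}\mu_2p&\text{for }0\le p\le p_-,\\ s&\text{for }p_-\le p\le p_+,\\ \mu_1p&\text{for }p_+\le p.\end{cases}$$

The volume fraction is $\theta(a):=\min\{1,(|a|-p_-)^+/(p_+-p_-)\}$ for $a\in\mathbb R^2$.

### 2.2. Regularization and duality

For $0\le\varepsilon\le1$ let $\varphi_\varepsilon(p):=\varphi_0(p)+\varepsilon p^2/2$ and $\Phi_\varepsilon:=\varphi_\varepsilon(|\cdot|)$. Let $E_\varepsilon$ be the energy (1.1) with this density. The conjugate $\Phi_\varepsilon^*$ is the Yosida regularization of $\Phi_0^*$ used in [5].

The density $\Phi_\varepsilon$ is $\varepsilon$-strongly convex, $|D\Phi_\varepsilon(a)|\ge\mu_1|a|$, and $D\Phi_\varepsilon$ is Lipschitz with constant $\bar\mu:=\mu_2+1$. Hence $\Gamma_\varepsilon(a,b):=\Phi_\varepsilon(a)+\Phi_\varepsilon^*(b)-a\cdot b$ satisfies

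$$\frac1{2\bar\mu}|b-D\Phi_\varepsilon(a)|^2\le\Gamma_\varepsilon(a,b)\le\frac1{2\varepsilon}|b-D\Phi_\varepsilon(a)|^2,\tag{2.1}$$

$$\frac\varepsilon2|a-D\Phi^*_\varepsilon(b)|^2\le\Gamma_\varepsilon(a,b)\le\frac{\bar\mu}2|a-D\Phi^*_\varepsilon(b)|^2\tag{2.2}$$

for $\varepsilon>0$. The lower bound in (2.1) also holds for $\varepsilon=0$.

Let $u_\varepsilon$ minimize $E_\varepsilon$, let $\sigma_\varepsilon:=D\Phi_\varepsilon(\nabla u_\varepsilon)$, and write $u:=u_0$, $\sigma:=\sigma_0$. For $v\in V$ and $\tau\in Q:=\{\tau\in H(\operatorname{div},\Omega):\operatorname{div}\tau=-1\}$, define the duality gap [19]

$$\eta_\varepsilon^2(v,\tau):=\int_\Omega\Gamma_\varepsilon(\nabla v,\tau)\,dx=E_\varepsilon(v)+\int_\Omega\Phi_\varepsilon^*(\tau)\,dx.$$

Since $\eta_\varepsilon(u_\varepsilon,\sigma_\varepsilon)=0$,

$$\eta_\varepsilon^2(v,\tau)=\eta_\varepsilon^2(v,\sigma_\varepsilon)+\eta_\varepsilon^2(u_\varepsilon,\tau),\qquad\eta_\varepsilon^2(v,\sigma_\varepsilon)=E_\varepsilon(v)-E_\varepsilon(u_\varepsilon).\tag{2.3}$$

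### 2.3. Smooth approximations

For $0<\varepsilon\le1$ and $0<\delta\le p_-/4$, let $q$ be the convolution of the odd extension of $\varphi'_\varepsilon$ with an even nonnegative mollifier supported in $[-\delta,\delta]$. With $I:=[p_--\delta,p_++\delta]$, for $p\ge0$,

$$\begin{gathered}\varepsilon\le q'\le\bar\mu,\qquad\mu_1p\le q(p)\le\bar\mu p,\qquad q(p)=(\mu_2+\varepsilon)p\ \text{ for }p\le3p_-/4,\\ q'\ge\mu_1\ \text{ outside }I,\qquad|q-s|\lesssim\varepsilon+\delta\ \text{ on }I.\end{gathered}\tag{2.4}$$

Fix a disc $B_*\Subset\Omega$. A *smooth subdomain* is a convex $C^\infty$ domain between $B_*$ and $\Omega$ whose boundary has positive curvature. Such domains exhaust $\Omega$. Let $\omega$ be $\Omega$ or a smooth subdomain, and let $w\in H_0^1(\omega)$ solve

$$-\operatorname{div}\Sigma=1,\qquad\Sigma:=q(|\nabla w|)\nabla w/|\nabla w|.\tag{2.5}$$

This problem is uniformly elliptic with smooth coefficients. By standard theory [14], $w$ is smooth up to the boundary except at vertices. Moreover, $w>0$ in $\omega$, and $\nabla w\neq0$ at smooth boundary points. As $\omega\uparrow\Omega$, the solutions converge in $H^1$ and in $C^2_{\rm loc}(\Omega)$.

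We write $p:=|\nabla w|$, $q=q(p)$, and $q'=q'(p)$. Where $p>0$, we set $n:=\nabla w/p$ and let $t:=n^\perp$ be its rotation by $\pi/2$. Subscripts denote derivatives, for example $w_{nt}=n\cdot D^2w\,t$. For a fixed vector $e$, the function $w_e$ solves

$$\operatorname{div}(A\nabla w_e)=0,\qquad A:=q'\,n\otimes n+(q/p)\,t\otimes t,$$

with $A=q'(0)\,\mathrm{Id}$ where $p=0$. It therefore obeys the maximum principle. Set

$$\mathcal E:=\sum_iA\nabla\partial_iw\cdot\nabla\partial_iw=q'(w_{nn}^2+w_{nt}^2)+(q/p)(w_{nt}^2+w_{tt}^2).$$

We use one-dimensional barriers. Let $\ell$ be the distance to a supporting line of a convex domain, let $\kappa>0$, and let $c\ge\sup\ell$ on that domain. Then

$$\beta:=\int_0^{\ell}q^{-1}(\kappa(c-r))\,dr\tag{2.6}$$

solves the differential equation with load $\kappa$, and $0\le\beta\le\kappa c\,\ell/\mu_1$. The same is true with $\varphi_\varepsilon'$ in place of $q$, also for $\varepsilon=0$.

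**Lemma 2.1.** *Let $d:=\operatorname{diam}\Omega$ and $L:=d/\mu_1$.*

(a) *The solution of (2.5) satisfies $|\nabla w|\le L$ and $\|\Sigma\|_{H^1(\omega)}^2+\int_\omega\mathcal E\,dx\lesssim1$. For $0\le\varepsilon\le1$, the energy $E_\varepsilon$ has a minimizer with $|\nabla u_\varepsilon|\le L$.*

(b) *For $0<\varepsilon\le1$ and $g\in L^2(\Omega)$, the minimizer $u^g$ of $E_\varepsilon-(g,\cdot)$ and its stress $\sigma^g$ satisfy*

$$\|\sigma^g\|_{H^1(\Omega)}^2+\varepsilon\|D^2u^g\|^2\lesssim1+\|g\|^2/\varepsilon.$$

*Proof.* Let $\omega$ be a smooth subdomain. The barriers with $\kappa=1$ and $c=d$ give $p\le L$ on $\partial\omega$. The maximum principle for $w_e$ extends this bound to $\omega$.

Now replace the load by $1+g$ with smooth $g$. Then $\|\Sigma\|\lesssim1+\|g\|$ and

$$\mathcal E-\operatorname{div}\Sigma\,\Delta w=\operatorname{div}(D^2w\,\Sigma-\Sigma\,\Delta w).$$

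The outer normal component of the last field equals $-pq$ times the curvature of $\partial\omega$, so it is nonpositive. Thus

$$\int_\omega\mathcal E\,dx\le-\int_\omega(1+g)\Delta w\,dx\le\mu_1^{-1}\int_{\partial\omega}|\Sigma|\,ds+\|g\|\,\|\Delta w\|.$$

The trace constants are uniform because $B_*\subset\omega\subset\Omega$ and $\omega$ is convex. Since $|D\Sigma|^2+\varepsilon|D^2w|^2\lesssim\mathcal E$, Young's inequality gives $\int_\omega\mathcal E\,dx\lesssim1+\|g\|^2/\varepsilon$.

For $g=0$, the limit $\omega\uparrow\Omega$ and Fatou's lemma prove the bounds for $w$ on $\Omega$. The limits $\delta\to0$ and $\varepsilon\to0$ yield the Lipschitz minimizers. For fixed $\varepsilon>0$, strong monotonicity gives $H^1$ convergence as $\omega\uparrow\Omega$, as $\delta\to0$, and under $L^2$ approximation of $g$. Lower semicontinuity proves (b). ∎

## 3. Mixed formulation and its discretization

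For $\varepsilon>0$, the pair $(u_\varepsilon,\sigma_\varepsilon)$ solves $\operatorname{div}\sigma_\varepsilon=-1$ and $\nabla u_\varepsilon=D\Phi_\varepsilon^*(\sigma_\varepsilon)$.

Let $\mathcal T$ be a shape-regular triangulation of $\Omega$ with maximal mesh size $H$. Let $P_0(\mathcal T)$ denote the piecewise constants, $\Pi_0$ the $L^2$ projection onto them, and $RT_0(\mathcal T)\subset H(\operatorname{div},\Omega)$ the lowest-order Raviart–Thomas space. The scheme of [5] seeks $(u_{\varepsilon h},\sigma_{\varepsilon h})\in P_0(\mathcal T)\times RT_0(\mathcal T)$ with $\operatorname{div}\sigma_{\varepsilon h}=-1$ and

$$(\tau_h,D\Phi_\varepsilon^*(\sigma_{\varepsilon h}))+(u_{\varepsilon h},\operatorname{div}\tau_h)=0\qquad\text{for all }\tau_h\in RT_0(\mathcal T).\tag{$D_{\varepsilon h}$}$$

It has a unique solution, and $\sigma_{\varepsilon h}$ minimizes $\int_\Omega\Phi_\varepsilon^*\,dx$ in $Q\cap RT_0(\mathcal T)$ [5, Theorem 4.1]. The Fortin interpolation $I_F$ satisfies [3]

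$$\operatorname{div}I_F\tau=\Pi_0\operatorname{div}\tau,\qquad\|\tau-I_F\tau\|\lesssim H\|\tau\|_{H^1(\Omega)}.\tag{3.1}$$

## 4. Stability and regularity of exact solutions

### 4.1. Quadratic growth

**Proposition 4.1.** *For $0\le\varepsilon\le1$ the minimizer $u_\varepsilon$ is unique, and every $v\in V$ satisfies*

$$\|v-u_\varepsilon\|^2+\varepsilon\|\nabla(v-u_\varepsilon)\|^2+\|D\Phi_\varepsilon(\nabla v)-\sigma_\varepsilon\|^2\lesssim E_\varepsilon(v)-E_\varepsilon(u_\varepsilon).$$

*Proof.* Let $u_\varepsilon$ be the minimizer of Lemma 2.1, extended by zero. Put $\mathcal G:=E_\varepsilon(v)-E_\varepsilon(u_\varepsilon)$ and $e:=v-u_\varepsilon$. The last two terms are controlled by (2.1)–(2.3).

Suppose that $y$ solves $-\operatorname{div}D\Phi_\varepsilon(\nabla y)=1\pm\kappa$ in an open set $O\subset\Omega$, and that $\phi:=(\pm(v-y))^+\in H_0^1(O)$. The convexity of $\Phi_\varepsilon$ gives

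$$E_\varepsilon(v)-E_\varepsilon(v\mp\phi)\ge\kappa\int_O\phi\,dx.\tag{4.1}$$

Place the origin in $\Omega$, and set $\kappa_i:=2^{-i}$ for $i\ge1$ and $K:=4Ld$. The dilations

$$y_i^\pm(x):=u_\varepsilon((1\pm\kappa_i)x)/(1\pm\kappa_i)$$

solve the equation with load $1\pm\kappa_i$ in $\Omega/(1\pm\kappa_i)$. They satisfy $|y_i^\pm-u_\varepsilon|\le K\kappa_i$ in $\Omega$.

Let $v_0$ be the minimum of $v$ and the barriers (2.6) with load $2$ and $c=d$ for all edges of $\Omega$. Then $v_0\le2L\operatorname{dist}(\cdot,\partial\Omega)$, so $v_0\le K\kappa_i$ outside $\Omega/(1+\kappa_i)$. Hence (4.1) applies to each barrier and to each step of the recursion $v_i:=\min\{v_{i-1},y_i^++K\kappa_i\}$. Summation gives

$$\mathcal G\ge\int_\Omega\Big(v-v_0+\sum_{i\ge1}\kappa_i(v_{i-1}-v_i)\Big)dx\ge\int_\Omega\sup_i\kappa_i(v-v_i)\,dx\ge\int_\Omega\sup_i\kappa_i(e-2K\kappa_i)^+\,dx.$$

The recursion $v_0:=v$, $v_i:=\max\{v_{i-1},y_i^--K\kappa_i\}$ gives the same bound for $-e$. A pointwise choice of $i$ shows $\int_\Omega\min\{|e|,e^2\}\,dx\lesssim\mathcal G$.

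Finally, $|\nabla e|\lesssim1+|D\Phi_\varepsilon(\nabla v)-\sigma_\varepsilon|$. Friedrichs' inequality therefore yields

$$\|(|e|-1)^+\|^2\lesssim|\{|e|>1\}|+\mathcal G\lesssim\mathcal G.$$

This proves $\|e\|^2\lesssim\mathcal G$, and uniqueness follows. ∎

### 4.2. The direction of the gradient

In Lemmas 4.2–4.4, $w$ solves (2.5) on $\Omega$. All constants are independent of $\varepsilon$ and $\delta$.

**Lemma 4.2.** *There is $c_0>0$ such that, for some $x_0\in\overline\Omega$ depending on $\varepsilon$ and $\delta$,*

$$(x_0-x)\cdot n(x)\ge q(p(x))+c_0\qquad\text{for all }x\in\Omega\text{ with }p(x)>p_-/2.$$

*Proof.* By local $C^1$ convergence, it suffices to prove this on smooth subdomains $\omega$ with $c_0$ independent of $\omega$.

*Step 1: nodal lines.* Fix a unit vector $\nu$, and set $e:=\nu^\perp$ and $N_e:=\{x\in\overline\omega:w_e(x)=0\}$. On $\partial\omega$, the function $w_e$ vanishes only at the two points with inner normals $\pm\nu$, and $w_{ee}<0$ there. It is positive on one boundary arc between these points and negative on the other. By the maximum principle, $\{w_e>0\}$ and $\{w_e<0\}$ are connected.

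At an interior zero of $w_e$ with $\nabla w_e=0$, the function would be asymptotic to a homogeneous harmonic polynomial of degree at least two, after a linear change of variables [13]. It would have four sectors of alternating sign, which contradicts the connectedness by the Jordan curve theorem. So $\nabla w_e\ne0$ on $N_e$. The maximum principle excludes closed nodal curves. Hence $N_e$ is a single smooth arc.

Orient $N_e$ by the tangent field $T:=-w_{ee}\nu+w_{e\nu}e$. The arc then starts at the boundary point with inner normal $\nu$.

*Step 2: a monotone quantity.* On $N_e$ we have $\nabla w=w_\nu\nu$, and (2.5) reads $q'w_{\nu\nu}+(q/p)w_{ee}=-1$. Define

$$\xi:=(x+\Sigma)\cdot\nu,\qquad P:=w+\int_0^prq'(r)\,dr.$$

Along $N_e$,

$$\partial_T\xi=-w_{ee}(1+q'w_{\nu\nu})+q'w_{e\nu}^2=\frac qp\,w_{ee}^2+q'w_{e\nu}^2>0,\qquad\partial_TP=w_\nu\,\partial_T\xi.\tag{4.2}$$

Two distinct critical points of $w$ would lie on $N_e$ for $e$ parallel to their difference, and they would have the same value of $\xi$. So the maximum point $x_0$ is the only critical point. Consequently $w_\nu>0$ before $x_0$ on $N_e$, and $w_\nu<0$ after it.

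Given $x\ne x_0$, take $\nu=n(x)$. Then $x$ precedes $x_0$ on $N_e$, and (4.2) gives

$$(x_0-x)\cdot n(x)-q(p(x))=\xi(x_0)-\xi(x)>0,\qquad P(x)\le\max w.$$

The second inequality and (2.4) imply

$$p<p_-/2\ \text{ and }\ -(\mu_2+\varepsilon)\Delta w=1\qquad\text{where }w>\max w-\mu_2p_-^2/8.\tag{4.3}$$

*Step 3: uniformity.* Suppose that $\xi(x_{0,j})-\xi(x_j)\to0$ for some sequence of domains, parameters, solutions $w_j$, and points $x_j$ with $|\nabla w_j(x_j)|>p_-/2$. Extend $w_j$ by zero. Along a subsequence, $w_j\to w_\infty$ uniformly, $x_{0,j}\to x_\infty$, $e_j\to e$, and $\varepsilon_j$ converges. Comparison with the radial solution on $B_*$ gives $M:=\max w_\infty=w_\infty(x_\infty)>0$.

Fix $0<\gamma<\min\{M,\mu_2p_-^2/8\}$ and set $O:=\{w_\infty>M-\gamma\}$. For large $j$, (4.3) applies on $O$. Hence $x_j\notin O$, the convergence holds in $C^2_{\rm loc}(O)$, and $\partial_ew_\infty$ is harmonic in $O$.

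This harmonic function vanishes at $x_\infty$, but not identically near $x_\infty$. Otherwise, by analyticity, $w_\infty$ would equal $M$ on the whole line $x_\infty+\mathbb Re$. So its gradient has isolated zeros near $x_\infty$. There are therefore $0<r_1<r_2$ and $c>0$ with $\overline{B_{r_2}(x_\infty)}\subset O$ and

$$|\nabla\partial_{e_j}w_j|\ge c\qquad\text{for }r_1\le|x-x_\infty|\le r_2\text{ and large }j.$$

The nodal arc from $x_j$ to $x_{0,j}$ crosses this annulus. There, by (4.2), $\xi$ increases at a rate of at least $\mu_2c$ per unit length. Thus $\xi(x_{0,j})-\xi(x_j)\ge\mu_2c\,(r_2-r_1)$, a contradiction. ∎

**Lemma 4.3.** *For $x\in\overline\Omega$ and $\gamma>0$ there are $r_0,c,C>0$ with the following property. If $r\le r_0$ and $\sup_{B_r(x)\cap\Omega}p\ge\gamma$, then $x$ is not a vertex, and*

$$p\ge c,\qquad\operatorname{osc}n\le C|\log r|^{-1/2}\qquad\text{on }B_r(x)\cap\overline\Omega.$$

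*Proof.* For small $\rho$, the set $D:=B_\rho(x)\cap\Omega$ is a disc, a half disc, or a sector of angle less than $\pi$. Let $K$ be the closed circular part of $\partial D$. By Lemma 2.1(a) and integration in polar coordinates, there is $\rho\in[r,\sqrt r]$ with $\operatorname{osc}_K\Sigma\lesssim|\log r|^{-1/2}$. Put $M:=\max_Kp$.

Suppose that $x$ lies on an edge, and let $\ell$ be the distance to its line. Integration along $K$ from the nearer endpoint gives $w\le2M\ell$ on $K$. The barrier (2.6) with $\kappa=1$ and $c=q(2M)+\rho$ thus lies above $w$ in $D$. Hence $p\lesssim M+\rho$ on the straight parts of $\partial D$. In all cases, the maximum principle for $w_e\in H^1(D)$ yields $\gamma\lesssim M+\rho$.

For small $r_0$ it follows that $|\Sigma|\gtrsim\gamma$ on all of $K$. Therefore $p\gtrsim\gamma$ on $K$ and $\operatorname{osc}_Kn\le\alpha:=C|\log r|^{-1/2}\le1/2$. At an endpoint of $K$, the vector $n$ is the inner normal of the edge. So $x$ is not a vertex if $r_0$ is small.

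Let $\nu$ be the value of $n$ at an endpoint of $K$, or at any point if $K$ is a circle. On an edge, $w_{tt}=0$, and so

$$q'w_{nn}=-1\qquad\text{on the edges of }\Omega.\tag{4.4}$$

Consequently $w_\nu$ attains its minimum over $\overline D$ on $K$, which gives $p\ge w_\nu\ge c$ in $D$. The functions $2\alpha w_\nu\pm w_{\nu^\perp}$ are nonnegative on $\partial D$ and hence in $D$. This bounds the oscillation of $n$. ∎

### 4.3. A Kato inequality

**Lemma 4.4.** *Let $\chi\in C^\infty(\mathbb R)$ and $G\in C^\infty(\mathbb R^2)$ be nonnegative. Suppose that $\operatorname{supp}G$ contains no vertex and that $p\ge c>0$ on $\overline\Omega\cap\operatorname{supp}G$. Then*

$$\int_\Omega\chi(w)\Big(t\cdot D^2G\,t+\frac{n\cdot\nabla G}q+\frac G{q^2}\Big)\frac{w_{nn}^+}{p^2}\,dx\ge-C(c,\chi,G).$$

*Proof.* On $\{p>0\}$ write locally $n=(\cos\vartheta,\sin\vartheta)$. With $\partial_n:=n\cdot\nabla$ and $\partial_t:=t\cdot\nabla$,

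$$\partial_np=w_{nn},\qquad\partial_tp=p\,\partial_n\vartheta=w_{nt},\qquad\partial_nq+q\,\partial_t\vartheta=-1.\tag{4.5}$$

Define

$$X:=p^{-1}\partial_n,\qquad Y:=q^{-1}\partial_t,\qquad k:=(pq)^{-1}.$$

Since $Xw=1$ and $Yw=0$, the commutator $[X,Y]$ is tangential. Its $t$-component is $X(1/q)-Y\vartheta/p=1/(pq^2)$. Hence

$$[X,Y]=kY,\qquad(X-2k)Y^2=Y^2X+(Yk)Y.\tag{4.6}$$

Moreover $\operatorname{div}(pt)=0$ and $\operatorname{div}(qn)=-1$. With respect to the measure $pq\,dx$, the formal adjoints are therefore $Y^*=-Y$ and $X^*=-(X-k)$.

Let $a=a(p)$ be a primitive of $q/p^2$, and set

$$z:=Xa=q\,w_{nn}/p^3,\qquad b:=p^3q'/q^3>0,\qquad\text{so that }\ bz=q'w_{nn}/q^2.$$

Then (4.5) reads $X\vartheta=Ya$ and $Y\vartheta=-bz-q^{-2}$. Apply the first identity of (4.6) to $\vartheta$ and use $X(q^{-2})=-2kbz$. This gives

$$Y^2a=(X-k)Y\vartheta=-(X-3k)(bz)+kq^{-2}.$$

Now apply $X-2k$. The second identity of (4.6) and $X(kq^{-2})=-q^{-4}z-3k^2bz$ lead to

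$$Y^2z+q^{-4}z+(X-2k)(X-3k)(bz)=-F,\qquad F:=(Yk)(Ya)+3k^2bz+2k^2q^{-2}.\tag{4.7}$$

For a smooth function $\phi$ and a smooth vector field $Z$, approximation of $(\cdot)^+$ by smooth convex functions shows

$$Z\phi^+=1_{\{\phi>0\}}Z\phi,\qquad Z^2\phi^+\ge1_{\{\phi>0\}}Z^2\phi$$

in the sense of distributions. The functions $z$ and $bz$ have the same sign, so (4.7) implies

$$Y^2z^++q^{-4}z^++(X-2k)(X-3k)(bz^+)\ge-1_{\{z>0\}}F.$$

By (4.4), $z<0$ near $\partial\Omega\cap\operatorname{supp}G$. We may thus test with $\zeta:=\chi(w)G$ without boundary terms:

$$\int_\Omega\Big(z^+(Y^2\zeta+q^{-4}\zeta)+bz^+(X+2k)(X+k)\zeta+|F|\zeta\Big)pq\,dx\ge0.\tag{4.8}$$

On $\operatorname{supp}G$ we have $c\le p\le L$. With constants depending on $c,\chi,G$, (4.5) gives

$$|F|\lesssim1+w_{nt}^2+q'|\nabla p|,\qquad|bz|\lesssim q'|\nabla p|,\qquad|(X+2k)(X+k)\zeta|\lesssim1+|\nabla p|.$$

Hence the last two terms in (4.8) are bounded by a multiple of $1+\mathcal E$.

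For the first term, $Yw=0$ and $\partial_tt=q^{-1}(1+\partial_nq)\,n$ yield

$$q^2Y^2\zeta=\chi(w)\big(t\cdot D^2G\,t+q^{-1}n\cdot\nabla G\big)+O(q'|\nabla p|).$$

Finally, $z^+p/q=w_{nn}^+/p^2$ and $w_{nn}^+q'|\nabla p|\le\mathcal E$. Lemma 2.1(a) concludes the proof. ∎

### 4.4. Bounded variation

**Theorem 4.5.** *On a convex polygon, the minimizer $u$ of (1.1) satisfies $\nabla u\in BV(\Omega;\mathbb R^2)$. In particular, $\theta(\nabla u)\in BV(\Omega)$.*

*Proof.* Let $w_j$ solve (2.5) on $\Omega$ with $\varepsilon=\delta=\delta_j\to0$. By Lemma 2.1 and uniqueness, $w_j\to u$ uniformly. Set

$$Z_j:=\{|\nabla w_j|\in I\},\qquad m_j:=\int_{Z_j}p^{-2}w_{nn}^+\,dx,$$

where $I$, $p$, and $w_{nn}$ refer to $w_j$. Outside $Z_j$, (2.4) gives $|D^2w_j|^2\lesssim\mathcal E$. On $Z_j$, we have $w_{nt}^2+w_{tt}^2\lesssim\mathcal E$.

Suppose first that $(m_j)$ is bounded. Then $\int_\Omega(\Delta w_j)^+dx$ is bounded. Since $|\int_\Omega\Delta w_j\,dx|\le L|\partial\Omega|$, the Laplacian is bounded in $L^1(\Omega)$. So is $w_{nn}=\Delta w_j-w_{tt}$ on $Z_j$, and hence so is $D^2w_j$ on $\Omega$. The theorem follows by lower semicontinuity.

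It remains to exclude that $m_j\to\infty$ along a subsequence. We pass to further subsequences without relabeling.

*Step 1: a limit measure.* The probability measures $m_j^{-1}1_{Z_j}p^{-2}w_{nn}^+\,dx$ converge weakly to a probability measure $\lambda$ with compact support $S\subset\overline\Omega$. Every neighborhood of a point of $S$ meets $Z_j$ for large $j$.

By Lemma 4.3 and compactness, there is a relatively open set $N\supset S$ in $\overline\Omega$, without vertices, on which $|\nabla w_j|\ge c>0$ for large $j$. The same lemma, applied at each point of $N$, shows that the fields $n_j$ are equicontinuous there. So $n_j\to n$ locally uniformly in $N$ with a continuous unit field $n$. Put $t:=n^\perp$.

Weak convergence gives $\nabla u=|\nabla u|\,n$ and $|\nabla u|\ge c$ almost everywhere in $N$. Thus, near any $x\in N$, the function $u$ increases strictly in each fixed direction that has a positive scalar product with $n(x)$. It follows that the level sets of $u$ in $N$ are $C^1$ curves with normal $n$. The level zero consists of pieces of edges.

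On $Z_j$ we have $q\to s$ uniformly. With the limit $x_0$ of the points of Lemma 4.2,

$$(x_0-x)\cdot n(x)\ge s+c_0\qquad\text{for }x\in S.\tag{4.9}$$

Given smooth $\chi,G\ge0$, multiply $G$ by a cutoff that equals one near $S$ and whose support meets $\overline\Omega$ in a compact subset of $N$. Divide the inequality of Lemma 4.4 by $m_j$. The integral outside $Z_j$ is bounded, so the limit is

$$\int\chi(u)\,\mathcal LG\,d\lambda\ge0,\qquad\mathcal LG:=t\cdot D^2G\,t+s^{-1}n\cdot\nabla G+s^{-2}G.$$

*Step 2: reduction to one level line.* Fix $\bar x\in S$ and let $\mathcal C:=\{x\in N:u(x)=u(\bar x)\}$. Choose bump functions $\chi_i$ that are positive at $u(\bar x)$ and whose supports shrink to this value. After normalization, the measures $\chi_i(u)\lambda$ converge weakly to a probability measure $\lambda_*$ on $S\cap\mathcal C$. It satisfies $\int\mathcal LG\,d\lambda_*\ge0$ for all smooth $G\ge0$.

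A nonnegative distribution is a measure. So there is a measure $m\ge0$, supported in $\operatorname{supp}\lambda_*$, with

$$\int\mathcal LG\,d\lambda_*=\int G\,dm\qquad\text{for all }G\in C^\infty(\mathbb R^2).\tag{4.10}$$

*Step 3: an equation along $\mathcal C$.* In rotated coordinates, $\mathcal C$ is locally a graph $x_2=\psi(x_1)$ with $t_1>0$ and $\psi'=t_2/t_1$. Regard $\lambda_*$ and $m$ as measures in $x_1$. Test (4.10) with $\phi(x_1)$, cut off away from the graph. This gives

$$\Lambda'=m-s^{-2}\lambda_*\qquad\text{for }\Lambda:=(t_1^2\lambda_*)'-s^{-1}n_1\lambda_*.$$

Hence $\Lambda$ is a function of locally bounded variation. It follows that $(t_1^2\lambda_*)'$ is a measure, then that $\lambda_*$ has a locally bounded density, and then that $t_1^2\lambda_*$ is locally Lipschitz.

The test functions $\phi(x_1)x_2$ give

$$(\psi t_1^2\lambda_*)''-2(t_1t_2\lambda_*)'-s^{-1}(\psi n_1\lambda_*)'+s^{-1}n_2\lambda_*=\psi\Lambda'.$$

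Since $(\psi t_1^2\lambda_*)'-s^{-1}\psi n_1\lambda_*=t_1t_2\lambda_*+\psi\Lambda$, this reduces to

$$(t_1t_2\lambda_*)'=\psi'\Lambda+s^{-1}n_2\lambda_*.$$

Let $\varrho:=t_1\lambda_*$ be the density of $\lambda_*$ with respect to arc length, and let a dot denote the arc-length derivative. We have shown

$$(\varrho t)^{\displaystyle\cdot}=\Lambda t+s^{-1}\varrho\,n,\qquad\dot\Lambda\ge-s^{-2}\varrho.$$

So $\varrho t$ and $\varrho=|\varrho t|$ are locally Lipschitz. Where $\varrho>0$, the field $t$ is locally Lipschitz as well, and

$$\dot t=n/s,\qquad\dot\varrho=\Lambda,\qquad\ddot\varrho+s^{-2}\varrho\ge0.\tag{4.11}$$

*Step 4: the contradiction.* Let $J\subset S$ be a component of $\{\varrho>0\}$. By (4.11), $J$ is an arc of a circle with radius $s$ and center $x_c=x+sn(x)$. By (4.9), $(x_0-x_c)\cdot n\ge c_0$ on $J$. So $J$ has length $l<\pi s$.

The endpoints of $J$ belong to $\operatorname{supp}\lambda_*\subset\mathcal C$, and $\varrho$ vanishes there. Testing the inequality in (4.11) with $\varrho$ gives

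$$\frac{\pi^2}{l^2}\int_J\varrho^2\le\int_J\dot\varrho^2\le\frac1{s^2}\int_J\varrho^2.$$

This contradicts $l<\pi s$. ∎

## 5. Error analysis

### 5.1. A priori analysis of the regularization error

**Theorem 5.1.** *For a convex polygon, $f\equiv1$, and constant $0<\varepsilon\le1$,*

$$\|\sigma-\sigma_\varepsilon\|+\|u-u_\varepsilon\|+\varepsilon^{1/2}\|\nabla(u-u_\varepsilon)\|\lesssim\varepsilon^{3/4}.$$

*Proof.* Put $e:=u-u_\varepsilon$ and $\mathcal G:=E_\varepsilon(u)-E_\varepsilon(u_\varepsilon)$. Since $u$ minimizes $E_0$,

$$\mathcal G\le\frac\varepsilon2\big(\|\nabla u\|^2-\|\nabla u_\varepsilon\|^2\big)\le\varepsilon(\nabla u,\nabla e).$$

By Theorem 4.5, the zero extension $F$ of $\nabla u$ is bounded and lies in $BV(\mathbb R^2;\mathbb R^2)$. Interpolation between $L^1$ and $L^\infty$ shows that its mollification $F_r$ at scale $r$ satisfies

$$\|F-F_r\|^2\lesssim r,\qquad\|\operatorname{div}F_r\|^2\lesssim r^{-1}.$$

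An integration by parts and Proposition 4.1 give

$$(\nabla u,\nabla e)=(F-F_r,\nabla e)-(\operatorname{div}F_r,e)\lesssim\big(r^{1/2}\varepsilon^{-1/2}+r^{-1/2}\big)\mathcal G^{1/2}.$$

The choice $r=\varepsilon^{1/2}$ yields $\mathcal G^{1/2}\lesssim\varepsilon^{3/4}$. Proposition 4.1 with $v=u$ and the identity $D\Phi_\varepsilon(\nabla u)=\sigma+\varepsilon\nabla u$ conclude the proof. ∎

### 5.2. A priori analysis of the discrete solution

**Theorem 5.2.** *Let $\Omega$ be a convex polygon, $f\equiv1$, and $\mathcal T$ shape regular. For constant $\varepsilon$ with $H\le\varepsilon\le1$, the solution of $(D_{\varepsilon h})$ satisfies (1.2). In particular, for $H\le1$ and $\varepsilon=H^{4/5}$,*

$$\|\sigma-\sigma_{\varepsilon h}\|+\|u-u_{\varepsilon h}\|\lesssim H^{3/5},$$

$$\|\nabla u-D\Phi_\varepsilon^*(\sigma_{\varepsilon h})\|+\|\theta(\nabla u)-\theta(D\Phi_\varepsilon^*(\sigma_{\varepsilon h}))\|\lesssim H^{1/5}.$$

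*Proof.* Abbreviate $W(\tau):=\int_\Omega\Phi_\varepsilon^*(\tau)\,dx$. For $g\in P_0(\mathcal T)$, let $u^g,\sigma^g$ be as in Lemma 2.1(b). By (3.1), $I_F\sigma^g-\sigma^g$ is divergence free and hence orthogonal to $\nabla u^g$. Together with (2.1), (3.1), and $H\le\varepsilon$, this shows

$$W(I_F\sigma^g)-W(\sigma^g)=\int_\Omega\Gamma_\varepsilon(\nabla u^g,I_F\sigma^g)\,dx\lesssim\frac{H^2}\varepsilon\Big(1+\frac{\|g\|^2}\varepsilon\Big)\le\frac{H^2}\varepsilon+\|g\|^2.\tag{5.1}$$

For $g=0$, the minimality of $\sigma_{\varepsilon h}$ gives

$$\eta_\varepsilon^2(u_\varepsilon,\sigma_{\varepsilon h})=W(\sigma_{\varepsilon h})-W(\sigma_\varepsilon)\lesssim H^2/\varepsilon.\tag{5.2}$$

By (2.1) and (2.2),

$$\|\sigma_\varepsilon-\sigma_{\varepsilon h}\|+\varepsilon^{1/2}\|\nabla u_\varepsilon-D\Phi_\varepsilon^*(\sigma_{\varepsilon h})\|\lesssim H\varepsilon^{-1/2}.\tag{5.3}$$

To estimate $u_{\varepsilon h}$, we perturb the load. The convexity of $W$ and $(D_{\varepsilon h})$ with $\tau_h=I_F\sigma^g-\sigma_{\varepsilon h}$ imply

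$$W(I_F\sigma^g)\ge W(\sigma_{\varepsilon h})+(g,u_{\varepsilon h})\ge W(\sigma_\varepsilon)+(g,u_{\varepsilon h}).$$

On the other hand, duality and Proposition 4.1 give

$$\begin{aligned}W(\sigma^g)=(g,u^g)-E_\varepsilon(u^g)&\le W(\sigma_\varepsilon)+(g,u^g)-c\|u^g-u_\varepsilon\|^2\\&\le W(\sigma_\varepsilon)+(g,u_\varepsilon)+C\|g\|^2.\end{aligned}$$

These two inequalities and (5.1) provide a constant $C_1$ with

$$(g,u_{\varepsilon h}-\Pi_0u_\varepsilon)\le C_1\big(\|g\|^2+H^2/\varepsilon\big)\qquad\text{for all }g\in P_0(\mathcal T).$$

The choice $g=(u_{\varepsilon h}-\Pi_0u_\varepsilon)/(2C_1)$ and the bound $\|u_\varepsilon-\Pi_0u_\varepsilon\|\lesssim H$ prove $\|u_\varepsilon-u_{\varepsilon h}\|\lesssim H\varepsilon^{-1/2}$. This, (5.3), and Theorem 5.1 yield (1.2). The remaining assertions follow because $\theta$ is Lipschitz continuous. ∎

### 5.3. A posteriori error analysis

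**Theorem 5.3.** *Let $\Omega$ be a convex polygon, $f\equiv1$, $\mathcal T$ shape regular, and $0<\varepsilon\le1$ constant. Every $v\in V$ satisfies*

$$\|\sigma-\sigma_{\varepsilon h}\|+\|u-v\|+\varepsilon^{1/2}\|\nabla(u-v)\|\lesssim\varepsilon^{3/4}+\eta_\varepsilon(v,\sigma_{\varepsilon h}),\tag{5.4}$$

$$\eta_\varepsilon(v,\sigma_{\varepsilon h})\le(\bar\mu/2)^{1/2}\,\|D\Phi_\varepsilon^*(\sigma_{\varepsilon h})-\nabla v\|.\tag{5.5}$$

*If $H\le\varepsilon$ and $v_h$ minimizes $E_\varepsilon$ among the continuous piecewise affine functions in $V$, then $\eta_\varepsilon(v_h,\sigma_{\varepsilon h})\lesssim H\varepsilon^{-1/2}$. The computable right-hand side of (5.4) is then $O(H^{3/5})$ for $\varepsilon=H^{4/5}$.*

*Proof.* By (2.3), (2.1), and Proposition 4.1,

$$\|\sigma_\varepsilon-\sigma_{\varepsilon h}\|+\|u_\varepsilon-v\|+\varepsilon^{1/2}\|\nabla(u_\varepsilon-v)\|\lesssim\eta_\varepsilon(v,\sigma_{\varepsilon h}).$$

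Theorem 5.1 then proves (5.4), and (5.5) follows from (2.2).

Let $I_h$ denote nodal interpolation. The minimality of $v_h$, (2.2), and Lemma 2.1(b) give

$$\eta_\varepsilon^2(v_h,\sigma_\varepsilon)\le\eta_\varepsilon^2(I_hu_\varepsilon,\sigma_\varepsilon)\lesssim\|\nabla(u_\varepsilon-I_hu_\varepsilon)\|^2\lesssim H^2\|D^2u_\varepsilon\|^2\lesssim H^2/\varepsilon.$$

The combination with (5.2) and (2.3) concludes the proof. ∎

Minimizing (5.5) over $v$ gives the first discretization estimator of [5, Theorem 5.3]. In the present setting that theorem therefore holds with $\varepsilon^{3/4}$ in place of its term $\|\sqrt\varepsilon\,\sigma_{\varepsilon h}\|$.

**Remark 5.4.** For $f\equiv1$ and constant $\varepsilon>0$, the hypothesis $\sigma_\varepsilon\in H^1(\Omega;\mathbb R^2)$ of [5, Theorem 5.2] forces a Lipschitz polygon to be convex. Indeed, it implies $\nabla u_\varepsilon\in H^1(\Omega;\mathbb R^2)$. Near a reentrant corner, comparison with radial solutions on interior discs of fixed radius bounds the inner normal derivative from below on both edges. The derivative of $u_\varepsilon$ in the direction of one edge then vanishes on that edge and stays away from zero on the other. Such a trace does not belong to $H^{1/2}(\partial\Omega)$.

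**Remark 5.5.** Lemma 4.2 and Theorem 4.5 use compactness, so the constants in this section are not explicit. We do not claim that the exponents $3/4$, $3/5$, and $1/5$ are optimal, or that (5.4) is efficient for the stress error alone. Nonconstant loads and a spatially varying $\varepsilon$, which [5] admits, are not covered.
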